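# A Converse to the Generalized de Moivre–Laplace Theorem: $q$-Gaussian Local Limits and $\alpha$-Divergence from an Arbitrary Deformed Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial derivations of the $q$-Gaussian distribution begin by postulating the $q$-logarithm, so they cannot explain why this family should be preferred to other deformations of the Gaussian. We remove the postulate. We consider binomial distributions built and normalized with an arbitrary continuous, strictly increasing logarithm and arbitrary factorial sequences, and we suppose that a local limit theorem holds. We assume either that the distributions come from a sequence of binary trials and the limit density is everywhere positive, or that the increments of the center and the scale tend to $r\in(0,1)$ and to $0$, respectively. In both cases we prove that the limit is a $q$-Gaussian with $q<3$, and that the logarithm, rescaled near zero, converges to the $q$-logarithm. Conversely, every logarithm with this property yields a $q$-Gaussian limit for suitable factorials. Under the second assumption, if the scale is regularly varying with index $H$, the local limit also determines the large deviations. Their rate function, measured in the given logarithm, is the $\alpha$-divergence with $(1-\alpha)/2=2-(3-q)H$. For $q>1$ this gives sharp power-law asymptotics for the tail probabilities.

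## I. Introduction

The binomial distribution is the simplest source of both the Gaussian law and the Kullback–Leibler divergence. Suyari and Scarfone [1], continuing a program begun in [2], propose to obtain power-law statistics in the same way. They start from

$$\frac{dy}{dx}=y^q, \tag{1}$$

form the corresponding logarithm, product and factorial, and define a $q$-binomial distribution. Its expansions display the $q$-Gaussian near the center and the $\alpha$-divergence away from it.

In this construction the power law is already present in (1). Many other deformed logarithms are in use [3–5], and each has its own product and factorials. One might expect each to produce its own bell-shaped curve and its own divergence, in which case the appearance of the $q$-Gaussian would explain little. We therefore ask which limit laws and rate functions the construction can produce at all.

### A. Contributions: The $q$-Structure as a Conclusion

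We study all distributions of the form

$$\Lambda\big(b_n(k)\big)=c_n-u_k-v_{n-k},\qquad 0\le k\le n. \tag{2}$$

Here $\Lambda$ is any continuous, strictly increasing function, $u$ and $v$ are any real sequences, and $c_n$ normalizes. No smoothness, convexity or Stirling formula is assumed.

Suppose that $b_n$, centered at $\mu_n$ and scaled by $\sigma_n$, converges locally to a density $G$. We use either one of the following hypotheses.

* **(T)** There are $\{0,1\}$-valued random variables $X_1,X_2,\dots$, with arbitrary dependence, such that $X_1+\dots+X_n$ has law $b_n$ for every $n$. Moreover, $G>0$ on $\mathbb R$.
* **(R)** $\mu_{n+1}-\mu_n\to r\in(0,1)$ and $\sigma_{n+1}-\sigma_n\to0$.

Hypothesis (T) imposes no regularity on the norming constants. Hypothesis (R) allows $G$ to vanish, and includes $\mu_n=nr$, $\sigma_n=Cn^H$ with $0<H<1$.

The results are as follows.

1. Under (T) or (R), $G$ is a $q$-Gaussian for some $q<3$, and $\Lambda$ rescaled near zero converges to $\ln_q$ (Theorem 7). Equation (1) is thus a consequence of the existence of a limit.
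2. Every logarithm with this property occurs, for every $r$ and $H$ in $(0,1)$, and the distributions can be realized by a sequence of trials (Theorem 12).
3. Under (R), if $\sigma_n$ is regularly varying with index $H$, the factorials obey a generalized Stirling formula and the rate function is an $\alpha$-divergence (Proposition 14 and Theorem 15). Its order $\rho=(1-\alpha)/2$ is
$$\rho=2-(3-q)H. \tag{3}$$
4. In the same setting, for $q>1$, we find the tail probabilities up to a factor $1+o(1)$ (Corollary 16).

### B. Related Works and Organization

The closest work is [1], which treats one choice of $\Lambda,u,v$ for each $q$ and $r$. Section VI explains how its scaling law must be corrected. Related expansions of particular generalized multinomial coefficients are due to Okamura [6], Wada and Suyari [7], and Vigneaux [8]. These works go from chosen factorials to an entropy or a divergence, whereas we go from a limit theorem to the factorials.

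Other routes to the $q$-Gaussian use the $q$-Fourier transform [9] (see the criticism in [10]), exchangeable sequences with a chosen mixing law [11, 12], or quadratic variance feedback [13]. In each of them the special form enters through the model. Hilhorst and Schehr [14] showed that some models whose limits look $q$-Gaussian in fact have different limits. Ruiz and Tsallis [15] found power-law large deviations numerically for discretized $q$-Gaussians, and reported that the rate did not coincide with a Tsallis relative entropy. Within the class (2), Corollary 16 gives the same decay exponent and identifies how a divergence enters.

Our method has several classical antecedents.

* The $q$-exponentials are the possible continuous limits of threshold exceedances [16, 17]. The condition that we derive for $\Lambda$ is the extended regular variation of that theory [18], and the functional equation in Lemma 10 is standard there.
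* Limit laws of ordinary exponential families were classified in [19].
* Eliminating unknown functions by finite differences is the method of the Darmois–Skitovich theorem [20].
* The exceptional "exponential plus linear" solution that we must exclude also occurs in the identifiability theory of causal models [21].

The new difficulty is that the errors of the limit theorem sit inside an unknown function $\Lambda$, which may amplify them without bound.

Section II collects preliminaries, and Section III defines the distributions and derives an exact identity for them. Section IV classifies the local limits. Section V treats large deviations. Section VI gives examples, and Section VII concludes.

## II. Mathematical Preliminaries

### A. $q$-Gaussian Distribution and $\alpha$-Divergence

For $q\in\mathbb R$ let $\ln_q y=\int_1^y t^{-q}\,dt$, and let $\exp_q$ be its inverse. For $q<1$ we put $\exp_q s=0$ when $s\le -1/(1-q)$. A *$q$-Gaussian* is a probability density

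$$G(x)=M\exp_q\!\big(-\beta(x-x_0)^2\big),\qquad M,\beta>0. \tag{4}$$

The right-hand side is integrable exactly when $q<3$.

For $\rho\in\mathbb R$, define $f_\rho$ on $(0,\infty)$ by $f_\rho''(y)=y^{\rho-2}$ and $f_\rho(1)=f_\rho'(1)=0$. Put

$$I_\rho(x\|r)=r f_\rho\!\Big(\frac xr\Big)+(1-r)f_\rho\!\Big(\frac{1-x}{1-r}\Big)
=\frac{1-x^\rho r^{1-\rho}-(1-x)^\rho(1-r)^{1-\rho}}{\rho(1-\rho)},$$

where the last expression is read as a limit at $\rho=0,1$. This is the $\alpha$-divergence between $(x,1-x)$ and $(r,1-r)$, with $\alpha=1-2\rho$. The case $\rho=1$ is the Kullback–Leibler divergence.

### B. Deformed Logarithms and Regular Variation

A positive function $g$ is *regularly varying with index $\rho$* if $g(ty)/g(t)\to y^\rho$ for every $y>0$, as $t\to\infty$ or as $t\downarrow0$. Sequences are treated through $g(\lfloor t\rfloor)$. For measurable $g$ the convergence is locally uniform in $y$. A sequence of positive index satisfies $\max_{k\le n}g(k)\sim g(n)$. See [22, Ch. 1] for both facts.

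**Definition 1 (deformed logarithm, index).** A *deformed logarithm* is a continuous, strictly increasing function $\Lambda:(0,1]\to\mathbb R$. We extend it in any way to a continuous, strictly increasing function on $(0,\infty)$ that tends to infinity. The extension affects none of the conclusions.

Put $\Lambda(0)=\Lambda(0+)\ge-\infty$, and let $E$ be the inverse of $\Lambda$, with $E(s)=0$ for $s\le\Lambda(0)$. We say that $\Lambda$ *has index $q$* if

$$\lim_{p\downarrow0}\frac{\Lambda(py)-\Lambda(p)}{A(p)}=\ln_q y\quad(y>0),\qquad A(p):=\frac{\Lambda(2p)-\Lambda(p)}{\ln_q2}. \tag{5}$$

The product associated with $\Lambda$ is $x\otimes y=E(\Lambda(x)+\Lambda(y))$. By Aczél's theorem [23], every continuous associative operation on an interval that is strictly increasing in each argument has such an additive representation.

**Proposition 2.** Let $\Lambda$ have index $q$.

(a) The convergence in (5) is locally uniform, and $A$ is regularly varying at $0$ with index $1-q$. Moreover, $E(\Lambda(p)+sA(p))/p\to\exp_q s$ locally uniformly on the domain of $\exp_q$.

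(b) If $q>1$, then $-\Lambda(p)\sim A(p)/(q-1)$, and $s\mapsto E(-s)$ is regularly varying at infinity with index $-1/(q-1)$.

(c) If $q<1$, then $\Lambda(0)$ is finite and $\Lambda(p)-\Lambda(0)\sim A(p)/(1-q)$.

*Proof.* Part (a) follows from monotonicity and from $\ln_q(2y)-\ln_q y=y^{1-q}\ln_q2$. The asymptotic equivalences in (b) and (c) are [18, Theorem B.2.2], applied to $t\mapsto-\Lambda(1/t)$. The assertion about $E$ in (b) follows by inversion. ∎

## III. The Generalized Binomial Distribution for an Arbitrary Logarithm

### A. Definition and Local Limits

**Definition 3 (generalized binomial distribution).** Given a deformed logarithm $\Lambda$ and real sequences $(u_k)_{k\ge0}$ and $(v_k)_{k\ge0}$, put

$$b_n(k)=E\big(-W_n(k)\big),\qquad W_n(k)=u_k+v_{n-k}-c_n\qquad(0\le k\le n),$$

where $c_n$ is the unique constant for which $\sum_kb_n(k)=1$. For other integers $k$ put $b_n(k)=0$.

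The constant exists and is unique because the sum is continuous in $c_n$, runs from $0$ to $\infty$, and is strictly increasing where it is positive. Equation (2) holds whenever $b_n(k)>0$. We write $S_n$ for a random variable with law $b_n$, and refer to $b_n$ as *row $n$*.

The ordinary binomial distribution has $\Lambda=\ln$, $u_k=\ln k!-k\ln r$ and $v_k=\ln k!-k\ln(1-r)$. The distribution of [1] has

$$\Lambda=\ln_q,\qquad u_k=\sum_{j=1}^k\ln_q j-\frac{k^{2-q}}{2-q}\ln_{2-q}r, \tag{6}$$

and $v_k$ is obtained by replacing $r$ with $1-r$.

**Definition 4 (local limit).** A continuous probability density $G$ on $\mathbb R$ is a *local limit* of $b_n$, with centers $\mu_n$ and scales $\sigma_n\to\infty$, if for every $L>0$

$$\max_{|k-\mu_n|\le L\sigma_n}\Big|\sigma_nb_n(k)-G\Big(\frac{k-\mu_n}{\sigma_n}\Big)\Big|\longrightarrow0 .$$

In this case $(S_n-\mu_n)/\sigma_n$ converges in distribution to the law with density $G$.

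### B. Norming Constants and the Four-Row Identity

**Lemma 5.** Suppose that $b_n$ has a local limit and that (T) or (R) holds. After changing the centers, and translating $G$ if necessary, we may assume the following, where $\nu_n:=n-\mu_n$.

(a) For large $n$, $\mu_n$ and $\nu_n$ are nondecreasing integer sequences. Moreover, $\mu_n/\sigma_n\to\infty$ and $\nu_n/\sigma_n\to\infty$.

(b) If $m\ge n\to\infty$ and $\min(\mu_m-\mu_n,\nu_m-\nu_n)=O(\sigma_n)$, then $\sigma_m/\sigma_n\to1$.

*Proof.* Under (R), use $\lfloor\mu_n\rfloor$. Part (a) follows from $\sigma_n=o(n)$. In (b) we have $m-n=O(\sigma_n)$, so $\sigma_m-\sigma_n=o(\sigma_n)$.

Under (T), we may take $S_n\le S_{n+1}\le S_n+1$. Hence each lower quantile of $S_n$ increases by $0$ or $1$ at each step. Since $G>0$, all standardized quantiles converge. We may therefore take $\mu_n$ to be the lower median. Positivity of $G$ also forces $\mu_n/\sigma_n$ and $\nu_n/\sigma_n$ to diverge. This proves (a).

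For $z\in\mathbb R$, the quantile of $S_n$ at level $\int_{-\infty}^zG$ equals $\mu_n+(z+o(1))\sigma_n$. Both this quantile and its complement to $n$ are nondecreasing in $n$. Using $z$ and $-z$, we obtain

$$|z|\,|\sigma_m-\sigma_n|\le\min(\mu_m-\mu_n,\nu_m-\nu_n)+o(\sigma_n+\sigma_m).$$

Since $z$ is arbitrary, (b) follows. ∎

In particular, $\sigma_{n+1}/\sigma_n\to1$. For large $n$ and $m\ge n$, define two intermediate rows and two shifts by

$$n'=\mu_m+\nu_n,\qquad n''=\mu_n+\nu_m,$$

$$d_+=\mu_m-\mu_{n'}=\nu_{n'}-\nu_n,\qquad d_-=\mu_{n''}-\mu_n=\nu_m-\nu_{n''}. \tag{7}$$

**Lemma 6 (four-row identity).** For every integer $h\in[-\mu_n,\nu_n]$,

$$W_{n'}(\mu_{n'}+h+d_+)+W_{n''}(\mu_{n''}+h-d_-)-W_n(\mu_n+h)-W_m(\mu_m+h)=c_n+c_m-c_{n'}-c_{n''}. \tag{8}$$

Furthermore:

(a) $0\le d_\pm\le\min(\mu_m-\mu_n,\nu_m-\nu_n)$.

(b) For fixed $n$, the sum $d_++d_-$ takes every nonnegative integer value as $m$ varies.

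(c) If $n\to\infty$ and $d_++d_-=O(\sigma_n)$, then $\sigma_n\sim\sigma_{n'}\sim\sigma_{n''}\sim\sigma_m$. Under (R), also $d_+-d_-=o(\sigma_n)$.

*Proof.* The first two terms of (8) contain $u_{\mu_m+h}+v_{\nu_n-h}$ and $u_{\mu_n+h}+v_{\nu_m-h}$. The last two contain the same four numbers, so these cancel.

Part (a) follows from (7), since $n'$ and $n''$ lie in $[n,m]$.

When $m$ increases by one, exactly one of $n',n''$ increases by one. Thus $d_++d_-=\nu_{n'}+\mu_{n''}-n$ increases by $0$ or $1$. It starts at $0$ and tends to infinity, which gives (b).

For (c), apply Lemma 5(b) to the pairs $(n,n')$, $(n,n'')$ and $(n',m)$. Under (R), both shifts equal $(r(1-r)+o(1))(m-n)+O(1)$. ∎

## IV. Generalized de Moivre–Laplace Theorem and Its Converse

### A. Continuous Approximation: The Scaling Law

This subsection is motivation only. Suppose that $\Lambda$ has index $q$, and that $W_n$ has curvature of order $n^{\rho-2}$ at its minimum. The central probabilities are of order $1/\sigma_n$. Changing them by a constant factor changes their logarithm by an amount of order $A(1/\sigma_n)\approx\sigma_n^{q-1}$.

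The width of the distribution is therefore fixed by the balance

$$n^{\rho-2}\sigma_n^2\approx\sigma_n^{q-1},$$

which for $\sigma_n=n^H$ is (3). We now prove that both the index and the quadratic behavior are forced.

### B. Discrete Proof of the Converse Theorem

**Theorem 7 (converse de Moivre–Laplace theorem).** Let $b_n$ be a generalized binomial distribution with local limit $G$, and assume (T) or (R). Then there is $q<3$ such that $\Lambda$ has index $q$ and $G$ is a $q$-Gaussian.

We assume these hypotheses throughout this subsection. Take any sequence $p_j\downarrow0$ and put

$$T_j(y)=\frac{\Lambda(p_jy)-\Lambda(p_j)}{\Lambda(2p_j)-\Lambda(p_j)}.$$

By Helly's selection theorem, we may pass to a subsequence along which $T_j$ converges pointwise to a nondecreasing function $T:(0,\infty)\to[-\infty,\infty]$. It satisfies $T(1)=0$ and $T(2)=1$.

Fix $\lambda>0$ and $\tau>0$. Since $\sigma_n\to\infty$ and $\sigma_{n+1}/\sigma_n\to1$, we can choose $n=n_j$ with $1/\sigma_n\sim\lambda p_j$. By Lemma 6(b), we can then choose $m$ with $d_++d_-=\lfloor\tau\sigma_n\rfloor$. Along a further subsequence,

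$$d_\pm/\sigma_n\to\tau_\pm\ge0,\qquad\tau_++\tau_-=\tau .$$

Under (R), $\tau_+=\tau_-$.

Apply (8) with $h=\lfloor x\sigma_n\rfloor$, and use the local limit in each of the four rows. We obtain constants $C_j$, independent of $x$, such that

$$\begin{aligned}&T_j\big(\lambda G(x+\tau_+)+o(1)\big)+T_j\big(\lambda G(x-\tau_-)+o(1)\big)\\&\qquad-T_j\big(\lambda G(x)+o(1)\big)-T_j\big(\lambda G(x)+o(1)\big)=C_j\end{aligned} \tag{9}$$

for large $j$, whenever $G$ is positive at $x$, $x+\tau_+$ and $x-\tau_-$. The four errors may differ. The shifts and the further subsequence may depend on $\lambda$ and $\tau$, but $T$ does not. The freedom to vary $\lambda$ allows us to test $T$ at any level.

**Lemma 8.** The function $T$ is finite on $(0,\infty)$.

*Proof.* Let $(y_-,y_+)\supset(1,2)$ be the interior of the interval on which $T$ is finite. By monotonicity, $T_j(y+o(1))$ is bounded if $y\in(y_-,y_+)$, and tends to $\pm\infty$ if $y>0$ lies outside $[y_-,y_+]$. Suppose that one of the endpoints, call it $y_*$, belongs to $(0,\infty)$.

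Every local extreme value of $G$ is its maximum or minimum on an interval with rational endpoints, so there are only countably many. Choose $g\in(0,\sup G)$ that is not one of them, and put $\lambda=y_*/g$.

Since $G$ is integrable, it takes values below $g$ on both sides of any point where it exceeds $g$. Hence each of the open sets $\{G>g\}$ and $\{G<g\}$ has a component with a finite right endpoint and a component with a finite left endpoint. Use the first set if $y_*=y_-$ and the second if $y_*=y_+$. Call the right endpoint $\xi$ and the left endpoint $\xi'$.

We have $G(\xi)=G(\xi')=g$. Choose $\tau$ so small that $G>0$ within distance $\tau$ of these two points, and

$$\lambda G\in(y_-,y_+)\quad\text{on}\quad[\xi-3\tau,\xi)\cup(\xi',\xi'+3\tau].$$

Suppose that $\tau_+>0$. Equation (9) at $x=\xi-2\tau$ shows that $C_j$ is bounded. Since $\xi$ is not a local extremum, there is $z\in(\xi,\xi+\tau_+)$ with $\lambda G(z)\notin[y_-,y_+]$. At $x=z-\tau_+$, the first term of (9) diverges while the other three stay bounded. This is a contradiction.

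If $\tau_+=0$, then $\tau_->0$, and the mirror argument applies at $\xi'$. ∎

Fix a connected component $J$ of $\{G>0\}$. At each end of $J$ we have $\liminf G=0$, by continuity if the end is finite and by integrability otherwise. For $\gamma\in\mathbb R$ put

$$\psi_\gamma(z)=\int_0^z\!\!\int_0^we^{\gamma s}\,ds\,dw,\qquad\text{so that}\quad\psi_0(z)=\tfrac12z^2 .$$

**Lemma 9.** The function $T$ is continuous and strictly increasing, and $G$ has a unique maximum point $x_0$ in $J$. Put $M=G(x_0)$. There is $\gamma$, determined by the restriction of $G$ to $J$, such that for every $\lambda>0$

$$T(\lambda G(x))=T(\lambda M)-K_\lambda\,\psi_\gamma(x-x_0)\qquad(x\in J), \tag{10}$$

with $K_\lambda>0$. Under (R), $\gamma=0$.

*Proof.* Call $\lambda$ *generic* if $\{x:\lambda G(x)=y\}$ has Lebesgue measure zero for every discontinuity $y$ of $T$. The function $T$ has only countably many discontinuities, and $G$ has only countably many level sets of positive measure. So all but countably many $\lambda$ are generic.

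*A differential equation.* For generic $\lambda$, put $\Phi(x)=T(\lambda G(x))$. By Lemma 8, $\Phi$ is locally bounded on $J$. Passing to the limit in (9), we find that

$$\Phi(x+\tau_+)+\Phi(x-\tau_-)-2\Phi(x)$$

is almost everywhere constant on $\{x:[x-\tau,x+\tau]\subset J\}$. Differentiate in the sense of distributions, and apply Taylor's formula to the test function. Against each test function on $J$, this gives

$$(\tau_+-\tau_-)\Phi''+\tfrac12(\tau_+^2+\tau_-^2)\Phi'''=O(\tau^3).$$

The sum of the absolute values of the two coefficients is at least $\tau^2/4$. Divide by this sum and let $\tau\to0$ along a suitable sequence. We obtain $\zeta_1\Phi''+\zeta_2\Phi'''=0$ with $(\zeta_1,\zeta_2)\ne(0,0)$. Consequently,

$$\Phi''=Ce^{\gamma x}\quad\text{on }J \tag{11}$$

for some real $C$ and $\gamma$. Under (R) we have $\zeta_1=0$, and may take $\gamma=0$. In all cases $\Phi$ agrees almost everywhere with a real-analytic function.

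*Regularity of $T$.* Suppose that $T$ jumps at $y$, and take a generic $\lambda$ with $\lambda\sup_JG>y$. Then $\Phi\le T(y-)$ on a set of positive measure and $\Phi\ge T(y+)$ on another, while $\Phi$ lies strictly between these values only on a null set. This is impossible for a function that has a continuous version on the interval $J$.

Hence $T$ is continuous, every $\lambda$ is generic, and $\Phi$ itself is analytic. If $T$ were constant on an interval, then for large $\lambda$ the function $\Phi$ would be constant on an open set, and hence on $J$. This contradicts $T(1)\ne T(2)$.

*Shape.* The function $\Phi$ does not attain its infimum, and approaches it along sequences tending to each end of $J$. It is therefore neither convex nor monotone. Thus $C<0$ in (11), and $\Phi$ has a unique maximum point, which is also that of $G$ on $J$. This proves (10), except that $\gamma$ might still depend on $\lambda$ and $T$.

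Choose $z_1<0<z_2$ such that $x_0+z_1$ and $x_0+z_2$ lie in $J$ and have the same value of $G$. Then $\psi_\gamma(z_2)-\psi_\gamma(z_1)=0$. On the other hand,

$$\frac{\partial}{\partial\gamma}\big[\psi_\gamma(z_2)-\psi_\gamma(z_1)\big]=\int_{z_1}^{z_2}\!\!\int_0^wse^{\gamma s}\,ds\,dw>0 .$$

So $G$ determines $\gamma$. ∎

**Lemma 10.** The logarithm $\Lambda$ has an index $q$, and for some $\beta>0$

$$\ln_q\big(G(x)/M\big)=-2\beta\,\psi_\gamma(x-x_0)\qquad(x\in J). \tag{12}$$

*Proof.* Put $U(y)=T(My)-T(M)$ and $\chi(\lambda)=K_\lambda/K_1$. Since $G(J)=(0,M]$, equation (10) gives

$$U(\lambda y)-U(\lambda)=\chi(\lambda)U(y)\qquad(\lambda>0,\ 0<y\le1). \tag{13}$$

Taking $y=1/2$ shows that $\chi$ is continuous. Applying (13) twice gives $\chi(\lambda\lambda')=\chi(\lambda)\chi(\lambda')$ for $\lambda'\le1$, and hence for all $\lambda'>0$. Thus $\chi(\lambda)=\lambda^{1-q}$ for some real $q$.

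The monotone function $U$ is differentiable at some point. By (13), it therefore has a finite left derivative at $1$, and then at every $\lambda$, with

$$U'_-(\lambda)=U'_-(1)\,\lambda^{-q}.$$

A continuous function with a continuous left derivative is continuously differentiable. So $U$ is a positive multiple of $\ln_q$. Equivalently, its inverse solves (1) up to a constant factor. The conditions $T(1)=0$ and $T(2)=1$ now give $T=\ln_q/\ln_q2$, and (10) with $\lambda=1/M$ gives (12).

For different $q$, the functions $\ln_q$ are not proportional on $(0,1]$. Hence (12) determines $q$ from $G$. Every sequence $p_j\downarrow0$ thus has a subsequence with the same limit $T$, which proves (5). ∎

The next lemma transfers information from the rows to the individual sequences $u$ and $v$. Assume (R), and return to the original real centers $\mu_n$. Put

$$P_n=\frac M{\sigma_n},\qquad B_n=\beta A(P_n),\qquad k_n=\lfloor\mu_n+x_0\sigma_n\rfloor,\qquad l_n=n-k_n .$$

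The increments of $\mu_n+x_0\sigma_n$ tend to $r$, so each of the sequences $k_n$ and $l_n$ takes all large integer values. Write $\Delta_d^2u(k)=u_{k+d}-2u_k+u_{k-d}$.

**Lemma 11.** Under (R) there is $\delta>0$ such that, uniformly for integers $0\le d\le\delta\sigma_n$,

$$\Delta_d^2u(k_n)=2(1-r)B_n\Big[\frac{d^2}{\sigma_n^2}+o(1)\Big],\qquad\Delta_d^2v(l_n)=2rB_n\Big[\frac{d^2}{\sigma_n^2}+o(1)\Big].$$

*Proof.* By (5) and (12) with $\gamma=0$,

$$W_n(k)=-\Lambda(P_n)+B_n\big[(x-x_0)^2+o(1)\big],\qquad x=\frac{k-\mu_n}{\sigma_n}, \tag{14}$$

uniformly for $x$ in compact subsets of $J$. Choose $\delta$ with $[x_0-2\delta,x_0+2\delta]\subset J$, and put $\eta=d/\sigma_n$. We have the exact identity

$$\Delta_d^2u(k_n)=\big[W_{n+d}(k_n+d)-W_{n+d}(k_n)\big]-\big[W_n(k_n)-W_n(k_n-d)\big].$$

Up to $o(1)$, the four values of $x-x_0$ are $(1-r)\eta$, $-r\eta$, $0$ and $-\eta$. Since $B_{n+d}\sim B_n$, the right-hand side equals

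$$B_n\big[(1-r)^2\eta^2-r^2\eta^2+\eta^2+o(1)\big]=2(1-r)B_n\big[\eta^2+o(1)\big].$$

Subtracting this from $\Delta_d^2W_n(k_n)=2B_n[\eta^2+o(1)]$ gives the formula for $v$. ∎

*Proof of Theorem 7.* By Lemma 10, $\Lambda$ has an index $q$. It remains to prove (4) on all of $\mathbb R$, after which integrability gives $q<3$.

*Case (R).* Here $\gamma=0$, and we must show that $J$ is the only component of $\{G>0\}$.

If $k=\mu_n+O(\sigma_n)$, then $k=k_{n_1}$ and $n-k=l_{n_2}$ for some $n_1,n_2=n+O(\sigma_n)$. Fix $0<\eta<\delta$ and put $d=\lfloor\eta\sigma_n\rfloor$. Lemma 11 gives

$$\Delta_d^2W_n(k)=2B_n[\eta^2+o(1)]>0$$

for large $n$, throughout any window $|k-\mu_n|\le L\sigma_n$. So $W_n$ is convex along progressions of step $d$ in that window. Since $E$ is nondecreasing, passing to the limit gives

$$G(x)\ge\min\big(G(x'),G(x'')\big)\qquad(x'<x<x'')$$

for points of $\eta\mathbb Z$. Letting $\eta\to0$ extends this to all real points, so $\{G>0\}=J$. Finally, $G$ vanishes at each finite endpoint of $J$. Therefore (12) gives (4) everywhere.

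*Case (T).* Here $J=\mathbb R$, and we must show that $\gamma=0$. Interchanging successes and failures preserves the conclusions of Lemma 5 and changes the sign of $\gamma$. It is therefore enough to exclude $\gamma>0$.

The derivation of (9) applies to any sequence of pairs $m\ge n\to\infty$ for which $d_\pm/\sigma_n$ have finite limits $\tau_\pm$. By (5) and (12), the function $\psi_\gamma(z+\tau_+)+\psi_\gamma(z-\tau_-)-2\psi_\gamma(z)$ is then constant. Differentiating twice yields

$$e^{\gamma\tau_+}+e^{-\gamma\tau_-}=2,\qquad\text{so}\qquad\tau_+\le\theta:=\frac{\ln2}{\gamma}. \tag{15}$$

Put $D_n=\lceil3\theta\sigma_n\rceil$, and let $m$ be the first index with $\min(\mu_m-\mu_n,\nu_m-\nu_n)=D_n$. Lemma 6(a) gives $d_\pm\le D_n$, so (15) implies $d_+\le(\theta+o(1))\sigma_n$.

Both $n'-n=\mu_m-\mu_n$ and $m-n'=\nu_m-\nu_n$ are at least $D_n$. The two expressions for $d_+$ in (7) therefore give

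$$\nu_{n+D_n}-\nu_n\le(\theta+o(1))\sigma_n,\qquad\mu_{n'+D_n}-\mu_{n'}\le(\theta+o(1))\sigma_n .$$

The first inequality holds for all large indices, so it also holds at $n'$. There $\sigma_{n'}\sim\sigma_n$ and $D_{n'}=D_n+o(\sigma_n)$. Adding it to the second inequality, we obtain

$$D_n=(\mu_{n'+D_n}-\mu_{n'})+(\nu_{n'+D_n}-\nu_{n'})\le(2\theta+o(1))\sigma_n .$$

This contradicts the definition of $D_n$. ∎

### C. Construction of the Limits

**Theorem 12 (generalized de Moivre–Laplace theorem).** Let $\Lambda$ have index $q<3$, and let $r,H\in(0,1)$. Choose $M$ so that $G(x)=M\exp_q(-x^2)$ is a probability density. Choose $\varphi$ on $[0,\infty)$ with

$$\varphi''(t)=2r(1-r)(1+t)^{-2H}A\big(M(1+t)^{-H}\big),$$

and put $u_k=r\varphi(k/r)$ and $v_k=(1-r)\varphi(k/(1-r))$. Then $b_n$ has the local limit $G$, with $\mu_n=nr$ and $\sigma_n=n^H$. Moreover, the $b_n$ are the laws of the partial sums of a single sequence of binary trials.

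*Proof.* *The local limit.* Put $P_n=M/\sigma_n$ and $x=(k-nr)/\sigma_n$. Regard $\omega_n(k)=u_k+v_{n-k}-\varphi(n)$ as a function of real $k\in[0,n]$. It vanishes together with its derivative at $k=nr$, and

$$\omega_n''(k)=\frac1r\varphi''\Big(\frac kr\Big)+\frac1{1-r}\varphi''\Big(\frac{n-k}{1-r}\Big).$$

The function $\varphi''$ is positive and regularly varying, and one of its two arguments always lies in $[n,n/\min(r,1-r)]$. Hence, for some $c>0$ and large $n$,

$$\omega_n(k)=A(P_n)[x^2+o(1)]\ \ \text{for bounded }x,\qquad\omega_n(k)\ge cA(P_n)x^2\ \ \text{for all }k. \tag{16}$$

For $y>0$, consider the unnormalized weights $b_n^y(k)=E(\Lambda(yP_n)-\omega_n(k))$. By Proposition 2(a), locally uniformly in $x$,

$$\sigma_nb_n^y(k)\to M\exp_q(\ln_qy-x^2)=My\exp_q(-y^{q-1}x^2). \tag{17}$$

To sum this, choose $q'$ with $\max(q,1)<q'<3$. For small $p$ we have $A(p/2)\le2^{q'-1}A(p)$. Summing over dyadic intervals gives

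$$\Lambda(p)-\Lambda(pz)\le CA(p)z^{1-q'}\qquad(0<z\le1).$$

When $b_n^y(k)>0$, apply this with $p=yP_n$ and $z=b_n^y(k)/p$. Together with (16), it gives the integrable bound

$$\sigma_nb_n^y(k)\le C_y\min\big(1,|x|^{-2/(q'-1)}\big).$$

Dominated convergence now yields $\sum_kb_n^y(k)\to y^{(3-q)/2}$. Thus, for $y<1<y'$, we have $b_n^y\le b_n\le b_n^{y'}$ for all large $n$. Letting $y,y'\to1$ in (17) proves the local limit.

*The trials.* We use a single-crossing argument, in the spirit of Efron's monotonicity theorem [24]. Since $v$ is convex, the difference

$$W_n(k)-W_{n+1}(k)=c_{n+1}-c_n-(v_{n+1-k}-v_{n-k})$$

is nondecreasing in $k$. Hence $b_{n+1}(k)-b_n(k)$, for $0\le k\le n+1$, is first nonpositive and then nonnegative. Its sum is zero, so $S_n$ is stochastically increasing in $n$. Convexity of $u$ gives the same for $n-S_n$.

The quantile functions $Q_n$ of $b_n$ therefore satisfy $Q_{n+1}-Q_n\in\{0,1\}$. With $V$ uniform on $(0,1)$, the trials $X_n=Q_n(V)-Q_{n-1}(V)$ have the required partial sums. ∎

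Theorems 7 and 12 together give a classification.

**Corollary 13.** A deformed logarithm admits sequences $u,v$ with a local limit satisfying (R) if and only if it has an index $q<3$. It admits such sequences satisfying (T) if and only if it has an index $1\le q<3$. In either case every such limit is a $q$-Gaussian with this value of $q$.

## V. $\alpha$-Divergence and Large Deviation Estimate Derived from the Local Limit

Throughout this section, $b_n$ is a generalized binomial distribution with a local limit, (R) holds, and $\sigma_n$ is regularly varying with index $H$. Necessarily $0\le H\le1$. With $q$, $P_n$ and $B_n$ as in Section IV B, put

$$a_n=2r(1-r)B_n\frac{n^2}{\sigma_n^2},\qquad\rho=2-(3-q)H .$$

By Proposition 2(a), $a_n$ is regularly varying with index $\rho$. Since $\sigma_n=o(n)$, we also have $B_n=o(a_n)$.

### A. Generalized Stirling Formula and the Rate Function

The local limit describes only a narrow window of each row. These windows, however, sweep across all large indices of $u$ and $v$, and the same two sequences govern every row.

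**Proposition 14 (generalized Stirling formula).** For each compact interval $K\subset(0,\infty)$ there are affine functions $\ell_n$ such that, uniformly for $k/n\in K$,

$$u_k=\ell_n(k)+a_n\Big[rf_\rho\Big(\frac k{nr}\Big)+o(1)\Big].$$

The same holds for $v$, with $1-r$ in place of $r$.

*Proof.* We work on a slightly larger compact interval. Write $k=k_m$, so that $m\sim k/r$. Regular variation gives, uniformly,

$$\frac{B_m}{\sigma_m^2}\sim\Big(\frac k{nr}\Big)^{\rho-2}\frac{B_n}{\sigma_n^2}.$$

The ratios $\sigma_m/\sigma_n$ and $B_m/B_n$ stay bounded away from $0$ and $\infty$. Choose $\eta>0$ so small that $D:=\lfloor\eta\sigma_n\rfloor\le\delta\sigma_m$ for all these $m$. Put $\epsilon(k)=u_k-a_nrf_\rho(k/nr)$. Lemma 11 and Taylor's formula give

$$\Delta_d^2\epsilon(k)=o(B_n)\qquad\text{uniformly in }k\text{ and in }0\le d\le D .$$

Subtract an affine function so that $\epsilon$ vanishes at two consecutive multiples of $D$. Summing second differences twice shows that $\epsilon=o(B_nn^2/D^2)=o(a_n)$ at all multiples of $D$ in the range.

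Between two consecutive multiples, let $\tilde\epsilon$ be the difference between $\epsilon$ and its chord, and let $k$ maximize $|\tilde\epsilon|$. Take $d$ to be the distance from $k$ to the nearer endpoint. The bound on $\Delta_d^2\epsilon(k)$ gives $2|\tilde\epsilon(k)|\le|\tilde\epsilon(k)|+o(B_n)$. Hence $\tilde\epsilon=o(B_n)$, which completes the proof. ∎

**Theorem 15 ($\alpha$-divergence as rate function).** Under the assumptions of this section, put $R_n(k)=[W_n(k)+\Lambda(P_n)]/a_n$, so that

$$b_n(k)=E\big(\Lambda(P_n)-a_nR_n(k)\big).$$

(a) Uniformly for $k/n$ in compact subsets of $(0,1)$,

$$R_n(k)=I_\rho(k/n\,\|\,r)+o(1).$$

(b) If $\rho>0$, then $\min_{0\le k\le nx}R_n(k)\to I_\rho(x\|r)$ for every $x\in(0,r)$.

*Proof.* (a) Fix a compact subinterval of $(0,1)$ that contains $r$ in its interior. By Proposition 14, uniformly on it,

$$R_n(k)=I_\rho(k/n\,\|\,r)+L_n(k/n)+o(1)$$

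with $L_n$ affine. Equation (14) gives $R_n(k_n)\to0$. Since $k_n/n\to r$, it follows that $L_n(k_n/n)\to0$.

Suppose that the slopes of $L_n$ stay away from zero along a subsequence. Since $I_\rho(x\|r)=O((x-r)^2)$, we would have $R_n(k)<0$ for all $k/n$ in an interval of fixed positive length. Then $b_n(k)\ge P_n$ for at least a constant times $n$ values of $k$. This is impossible because $nP_n\to\infty$. Hence $L_n\to0$ uniformly.

(b) Only the range of small $k/n$ needs attention. Let $\bar u$ be the piecewise linear interpolation of $u$ at the powers of $2$. Proposition 14, applied with $n=2^j$, shows that the slopes of $\bar u$ are eventually increasing and that $u_k-\bar u(k)=O(a_k)$.

Modify $\bar u$ on a bounded interval so that it is convex on $[0,\infty)$. Since $\rho>0$,

$$\max_{k\le N}|u_k-\bar u(k)|=O(a_N).$$

Fix $0<\varepsilon<x/2$ and put $N=\lfloor\varepsilon n\rfloor$. Combine the last bound with Proposition 14 for $v$. On $[0,2N]$, the function $R_n$ then differs from a convex function by at most $C\varepsilon^\rho+o(1)$, where $C$ does not depend on $\varepsilon$.

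A convex function $f$ satisfies $f(k)\ge f(N)+\frac{N-k}{N}\,[f(N)-f(2N)]$ for $0\le k\le N$. By (a), $R_n(N)\ge R_n(2N)\ge I_\rho(x\|r)$ for large $n$. Therefore

$$\min_{k\le N}R_n(k)\ge I_\rho(x\|r)-4C\varepsilon^\rho-o(1).$$

By (a) again, the minimum over $N\le k\le nx$ tends to $I_\rho(x\|r)$. Letting $\varepsilon\to0$ proves (b). ∎

### B. Large Deviation Estimates

**Corollary 16.** Under the assumptions of this section, let $0<x<r$.

(a) If $q>1$, then

$$\mathbb P(S_n\le nx)\sim nE(-a_n)\int_0^xI_\rho(y\|r)^{-1/(q-1)}\,dy, \tag{18}$$

and $nE(-a_n)$ is regularly varying with index $-(1-H)(3-q)/(q-1)$.

(b) If $\Lambda=\ln$ and $H<1$, then $\rho=2-2H$ and

$$\frac1{a_n}\ln\mathbb P(S_n\le nx)\to-I_\rho(x\|r).$$

(c) If $q<1$ and $\rho>0$, then $\mathbb P(S_n\le nx)=0$ for all large $n$.

The corresponding statements hold for the upper tail.

*Proof.* (a) Here $\rho\ge q-1>0$. Proposition 2(b) gives $\Lambda(P_n)=O(B_n)=o(a_n)$. Theorem 15(a) and the regular variation of $E(-s)$ then give

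$$\frac{b_n(\lfloor ny\rfloor)}{E(-a_n)}\to I_\rho(y\|r)^{-1/(q-1)}\qquad(0<y\le x).$$

By Theorem 15(b), the ratios $b_n(k)/E(-a_n)$ are uniformly bounded for $k\le nx$. Bounded convergence proves (18). The index of $nE(-a_n)$ is $1-\rho/(q-1)$, which has the stated value.

(b) The tail probability lies between its largest term and $n+1$ times that term. Both $\ln n$ and $\ln P_n$ are $o(a_n)$, so Theorem 15(b) gives the result.

(c) By Proposition 2(c), $\Lambda(P_n)-\Lambda(0)=o(a_n)$. Theorem 15(b) therefore places the argument of $E$ below $\Lambda(0)$ for all $k\le nx$.

The upper tail follows by interchanging successes and failures. ∎

**Remark 17.** The decay exponent in (a) agrees with the one found numerically in [15], where the width of the distribution is $n^{1-\gamma}$ and so $H=1-\gamma$. For $q>1$ the divergence governs the individual probabilities, while the tail is governed by an integral of its negative power. The reason is that polynomially small terms are not dominated by the largest one.

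## VI. Examples

### A. Other Deformed Logarithms

The index is read off from the behavior of $\Lambda$ at zero. Corollary 13 then gives the following table.

| $\Lambda(p)$ | Index | Local limits under (T) or (R) |
|---|---|---|
| $(p^\kappa-p^{-\kappa})/(2\kappa)$, $0<\kappa<1$ [3] | $1+\kappa$ | $(1+\kappa)$-Gaussians |
| $(p^a-p^{-b})/(a+b)$, $a>0$, $0<b<2$ (cf. [4]) | $1+b$ | $(1+b)$-Gaussians |
| $-(1-\ln p)^\eta$, $\eta>0$ | $1$ | Gaussians |
| $\ln p+\frac12\sin\ln p$ | none | none |
| $-e^{1/p}$ | none | none |

In particular, a binomial distribution built and normalized with the $\kappa$-product has no $\kappa$-Gaussian local limit under (T) or (R), whatever its factorials. Indeed, the $\kappa$-Gaussian $\exp_\kappa(-x^2)$ is not of the form (4). Its tail would require $q=1+\kappa$, while the expansion $\ln\exp_\kappa(-x^2)=-x^2+O(x^6)$ would require $q=1$.

By (3), the rate function in Theorem 15 is the Kullback–Leibler divergence exactly when $H=1/(3-q)$. This is the spreading exponent of the $q$-Gaussian solutions of the nonlinear diffusion equation [25].

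### B. The $q$-Binomial Distribution

Consider (6) with $0<q<2$ and $q\ne1$. By [1, Theorem 11], $W_n(k)$ equals $n^{2-q}[I_{2-q}(k/n\,\|\,r)+o(1)]$ up to a term that does not depend on $k$. Suppose that this model has a local limit satisfying (R), with a regularly varying scale. Comparison with Theorem 15 gives $\rho=2-q$, and hence

$$H=\frac q{3-q}.$$

The convergence of densities at scale $n^{q/2}$, asserted in the proof of [1, Theorem 18], therefore cannot hold with the normalization of [1, Definition 10]. The factor $(P_n^*)^{1-q}$ in the local formula of that theorem depends on $n$ and changes the width. The numerical study in [1] uses a different normalization, namely a shift followed by division by the total weight. By Theorem 12 and Corollary 16(b), the scale $n^{q/2}$ and the rate $n^{2-q}I_{2-q}$ do occur together, up to constant factors, for the ordinary logarithm with a Gaussian limit.

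The tail formula of [1, Theorem 16] also needs modification. For $q<1$ the function $\ln_q$ is bounded on $[0,1]$, so $n^{q-2}\ln_q\mathbb P(S_n\le nx)$ tends to zero. In this range the divergence describes the exponent $W_n$ before the cutoff in $E$ is applied.

### C. Necessity of a Hypothesis

Theorem 7 fails if both (T) and (R) are dropped. A Pólya urn with initial weights $a,b>1$, $a\ne b$, gives binary trials whose partial sums have the form (2) with $\Lambda=\ln$. At scale $\sigma_n=n$, its local limit is an asymmetric beta density, which is not a $q$-Gaussian. Here $G$ vanishes outside an interval, and $\sigma_{n+1}-\sigma_n=1$.

## VII. Conclusion

For binomial distributions of the form (2), under either (T) or (R), the $q$-structure does not have to be postulated. The existence of a local limit forces the rescaled logarithm to converge to $\ln_q$ and the limit to be a $q$-Gaussian. Under (R) with a regularly varying scale, it also forces a Stirling formula and the $\alpha$-divergence as rate function. The shape $q$, the fluctuation exponent $H$ and the order $\rho$ of the divergence are linked by $\rho=2-(3-q)H$.

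These results concern two outcomes, local convergence, and normalization through the deformed product. We have not classified weak limits, or local limits for which both (T) and (R) fail.

## References

1. H. Suyari and A. M. Scarfone, "A constructive approach to $q$-Gaussian distributions: $\alpha$-divergence as rate function and generalized de Moivre-Laplace theorem," arXiv:2603.21391 (2026).
2. H. Suyari, Physica A **368**, 63 (2006).
3. G. Kaniadakis, Physica A **296**, 405 (2001).
4. G. Kaniadakis, M. Lissia, and A. M. Scarfone, Phys. Rev. E **71**, 046128 (2005).
5. J. Naudts, Physica A **316**, 323 (2002).
6. K. Okamura, "On the $q$-generalised multinomial/divergence correspondence," arXiv:2408.12712.
7. T. Wada and H. Suyari, Entropy **15**, 5144 (2013).
8. J. P. Vigneaux, "A homological characterization of generalized multinomial coefficients related to the entropic chain rule," arXiv:2003.02021.
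9. S. Umarov, C. Tsallis, and S. Steinberg, Milan J. Math. **76**, 307 (2008).
10. H. J. Hilhorst, J. Stat. Mech. (2010) P10023.
11. A. Rodríguez, V. Schwämmle, and C. Tsallis, J. Stat. Mech. (2008) P09006.
12. R. Hanel, S. Thurner, and C. Tsallis, Eur. Phys. J. B **72**, 263 (2009).
13. G. B. Bagci and T. Oikonomou, "A feedback-driven central limit theorem with $q$-Gaussian limits," arXiv:2611.20201 (2026).
14. H. J. Hilhorst and G. Schehr, J. Stat. Mech. (2007) P06003.
15. G. Ruiz and C. Tsallis, Phys. Lett. A **376**, 2451 (2012); arXiv:1110.6303.
16. A. A. Balkema and L. de Haan, Ann. Probab. **2**, 792 (1974).
17. J. Pickands III, Ann. Statist. **3**, 119 (1975).
18. L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction* (Springer, 2006).
19. A. A. Balkema, C. Klüppelberg, and S. I. Resnick, Bernoulli **5**, 951 (1999).
20. A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics* (Wiley, 1973).
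21. K. Zhang and A. Hyvärinen, "On the identifiability of the post-nonlinear causal model," in *Proc. 25th Conference on Uncertainty in Artificial Intelligence* (2009).
22. N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).
23. J. Aczél, *Lectures on Functional Equations and Their Applications* (Academic Press, 1966).
24. B. Efron, Ann. Math. Statist. **36**, 272 (1965).
25. C. Tsallis and D. J. Bukman, Phys. Rev. E **54**, R2197 (1996).
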